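# THE WEAK RATE OF CONVERGENCE OF THE BFGS METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

Broyden's method in Hilbert space converges locally at a weakly superlinear rate, even if the error of the initial operator is not compact. We show that the BFGS method does not. With unit steps, there are quadratic problems with arbitrarily small initial error on which a fixed linear functional of the error decays at the same linear rate as its norm. For exact line searches, a Lipschitz Hessian and summable iteration errors, we determine the worst weak Q-factor of the convex Broyden class. In the energy norm it is δ/2 for relative initial errors of essential norm at most δ < 1.

*Key words:* BFGS method, Broyden's method, weak superlinear convergence, periodic Jacobi matrices.

## 1. Introduction

We ask how much of the fast local convergence of quasi-Newton methods survives in a Hilbert space $X$ if the initial approximation of the derivative is only known to be accurate in norm. In finite dimensions, Broyden's method [1] and the BFGS method converge locally at a superlinear rate [2],

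$$\lim_{k\to\infty}\frac{\|x_{k+1}-\hat x\|}{\|x_k-\hat x\|}=0. \tag{1.1}$$

Sachs [14] proved (1.1) for Broyden's method in Hilbert space when the initial error is a small Hilbert–Schmidt operator. Griewank [6] obtained it for compact errors, treated symmetric rank-two updates as well, and bounded the asymptotic linear rate in terms of the essential norm of the error. The quadratic examples of Fortuna [5] and Stoer [15] show that conjugate gradient and rank-two methods do not satisfy (1.1) in general.

For Broyden's method, part of (1.1) needs no compactness. Suppose that the derivative is Lipschitz and invertible at the root, and that the initial point and operator are sufficiently accurate. Then

$$\lim_{k\to\infty}\frac{\langle l,x_{k+1}-\hat x\rangle}{\|x_k-\hat x\|}=0\quad\text{for all } l\in X \tag{1.2}$$

by [14, Theorem 3.1]; see also [7, 13]. Kelley and Sachs [8] later based a proof of (1.1) for compact errors on this weak superlinear convergence. Property (1.2) also holds for BFGS with exact line searches on quadratics, because the steps are conjugate. One might therefore expect it to be the general infinite-dimensional form of superlinear convergence for secant methods. For BFGS we know of no earlier proof or counterexample.

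We show that (1.2) does not extend to BFGS, and we measure the failure. Let $\delta$ be the relative error of the initial operator in the energy norm. In the third section we construct quadratic problems with arbitrarily small $\delta$ on which, with unit steps, the quotient in (1.2) is periodic for one unit vector $l$. Its modulus is at least $(\frac12-\varepsilon)\delta$ at every third step. The quotient in (1.1) never exceeds $\delta$, so the weak topology gains at most a factor of about two in the worst case. Broyden's method satisfies (1.2) on the same problems with the same initial data.

In the fourth section we consider exact line searches, for functions with a Lipschitz Hessian and iterates with summable errors. We find the best bound for the upper limit in (1.2) in terms of an interval containing 1 and the essential spectrum of the preconditioned Hessian. For $[1-\delta,1+\delta]$ the bound is $\delta/2$. It is attained by a strongly convex $C^\infty$ function, for the whole convex Broyden class. The last section gives consequences for weaker norms and for finite-dimensional problems.

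The first construction represents BFGS by a continued fraction and uses standard facts on periodic Jacobi matrices [16]. Recurrences for unit steps on quadratics in two variables go back to Powell [12]. The second construction prescribes the gradients and then interpolates a function, as in the examples of Dai [3], Mascarenhas [10] and Liu, Li and Wen [9]. Those examples are finite-dimensional and concern divergence or the Q-order. The examples in [3, 10] also use self-similar orbits.

## 2. Strong and weak rates of convergence

Let $X$ be a real Hilbert space and write $(y\otimes z)x=\langle z,x\rangle y$. Positive definite operators are understood to be bounded, self-adjoint and boundedly invertible. For $f:X\to\mathbb R$ and a positive definite $H_0$, the BFGS method is

$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k=-\alpha_kH_kg_k,\qquad y_k=g_{k+1}-g_k,$$

$$H_{k+1}=V_k^*H_kV_k+\frac{s_k\otimes s_k}{\langle s_k,y_k\rangle},\qquad V_k=I-\frac{y_k\otimes s_k}{\langle s_k,y_k\rangle}. \tag{2.1}$$

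We speak of *unit steps* if $\alpha_k=1$, and of *exact line searches* if $\alpha_k>0$ and $\langle g_{k+1},s_k\rangle=0$. In all cases below $\langle s_k,y_k\rangle>0$, so $H_k$ stays positive definite.

Let $\hat x$ be a minimizer with positive definite Hessian $A$. Passing to the inner product $\langle A\cdot,\cdot\rangle$ replaces $H_k$ by $H_kA$ and does not change the iterates. We may thus assume throughout that

$$\hat x=0,\qquad \nabla f(0)=0,\qquad \nabla^2f(0)=I. \tag{2.2}$$

For a nonterminating iteration, the strong and weak Q-factors are

$$Q=\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|},\qquad Q_w=\sup_{\|l\|=1}\ \limsup_{k\to\infty}\frac{|\langle l,x_{k+1}\rangle|}{\|x_k\|}.$$

Then $Q_w\le Q$, and (1.2) means $Q_w=0$. We use the notation

$$e_k=-s_k/\|s_k\|,\qquad P_k=I-e_k\otimes e_k,\qquad E_k=I-H_k.$$

For $f(x)=\frac12\|x\|^2$ we have $y_k=s_k$, and hence

$$E_{k+1}=P_kE_kP_k,\qquad\text{and}\quad x_{k+1}=E_kx_k\ \text{ for unit steps}. \tag{2.3}$$

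In particular, unit steps give $\|x_{k+1}\|\le\|E_0\|\,\|x_k\|$.

We need two known facts. The first is the mechanism behind (1.2) in [8, 14].

**Lemma 2.1.** *If $\sum\|v_{k+1}-P_kv_k\|<\infty$, then $\sum\langle v_k,e_k\rangle^2<\infty$. If $v_{k+1}=P_kv_k$ for all $k$, the latter sum is at most $\|v_0\|^2$.*

**Proof.** The sequence $v_k$ is bounded. Hence $\langle v_k,e_k\rangle^2=\|v_k\|^2-\|P_kv_k\|^2$ differs from $\|v_k\|^2-\|v_{k+1}\|^2$ by a summable sequence, which vanishes in the second case. ∎

Broyden's update multiplies the error operator by $P_k$ on one side only, so Lemma 2.1 applies to its adjoint. In (2.3) the projection acts on both sides.

The second fact is the relation to conjugate gradients, see e.g. [11].

**Lemma 2.2.** *Let $f(x)=\frac12\|x\|^2$ and use exact line searches. Put $K_i=\operatorname{span}\{H_0g_0,\dots,H_0^ig_0\}$ and let $\Pi_i$ be the orthogonal projection onto $K_i^\perp$. If $g_0,\dots,g_{i-1}\ne0$, then $s_0,\dots,s_{i-1}$ is an orthogonal basis of $K_i$, and*

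$$g_i=\Pi_ig_0,\qquad E_i=\Pi_iE_0\Pi_i.$$

*If $g_0$ is cyclic for $H_0$ on an invariant subspace of dimension $n$, then $g_i\neq0$ for $i<n$.*

**Proof.** If the formulas hold for $i$, then $H_ig_i=\Pi_iH_0g_i\in K_{i+1}\cap K_i^\perp$. Thus $P_i\Pi_i=\Pi_{i+1}$, and the induction continues by $g_{i+1}=P_ig_i$ and (2.3). Finally, $g_i=0$ means $g_0\in K_i$, which cyclicity excludes for $i<n$. ∎

In this situation, if $x_k\to0$, then $x_{k+1}$ lies in the closed span of the orthonormal vectors $e_j$, $j>k$. Hence $Q_w=0$. A counterexample must therefore use either inexact steps or a nonquadratic function. We show that either departure suffices.

## 3. Weak rate of convergence with unit steps

**Theorem 3.1.** *Let $X$ be infinite-dimensional, $f(x)=\frac12\|x\|^2$ and $0<\varepsilon<\frac12$. There exist a self-adjoint $H_0$ with $0<\delta=\|I-H_0\|\le\varepsilon$, a point $x_0$, a unit vector $l$ and $\kappa\in(0,1)$ such that the BFGS iterates with unit steps are nonzero and satisfy*

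$$\|x_{k+3}\|=\kappa\|x_k\|,\qquad \langle l,x_{k+3}\rangle=-\kappa\langle l,x_k\rangle\qquad(k\ge0), \tag{3.1}$$

$$|\langle l,x_{k+1}\rangle|\ge(\tfrac12-\varepsilon)\,\delta\,\|x_k\|\qquad(k=1,4,7,\dots). \tag{3.2}$$

*In particular $(\frac12-\varepsilon)\delta\le Q_w\le Q\le\delta$. The same holds for every nonzero multiple of $x_0$.*

We first describe a single step. The index $k$ is dropped, and $k+1$ is written as $+$.

**Lemma 3.2.** *Let $f(x)=\frac12\|x\|^2$, $\|E\|<1$, $x\ne0$, and take a unit step. For real $z\ge1$ put $m(z)=\langle e,(z-E)^{-1}e\rangle$, and let*

$$a=\langle e,Ee\rangle,\qquad w=Ee-ae,\qquad \gamma=1-1/m(1),\qquad q=\|w+\gamma e\|.$$

*If $\gamma\ne0$, then $x_+\neq0$ and the following hold.*

(i) $qe_+=w+\gamma e$ *and* $\|s_+\|=q\|s\|/(1-\gamma)$.

(ii) $1/m(z)=z+\gamma^2/z-a-q^2m_+(z)$.

(iii) *If $(\gamma-E)l$ is a multiple of $e$, then $(\gamma-E_+)l=q\langle l,e\rangle e_+$.*

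**Proof.** By scaling we may take $\|s\|=1$. Then $Hx=e$ and $\beta:=\langle x,e\rangle=m(1)=1/(1-\gamma)$. We have $x_+=Px+(\beta-1)e$ and $H_+=PHP+e\otimes e$. Therefore

$$-s_+=H_+x_+=PH(x-\beta e)+(\beta-1)e=\beta(w+\gamma e).$$

This vector is nonzero because $w\perp e$, and (i) follows.

The Schur complement formula for $X=\mathbb Re\oplus e^\perp$ gives

$$1/m(z)=z-a-\langle w,(z-E_+)^{-1}w\rangle.$$

Since $E_+e=0$, (i) gives $q^2m_+(z)=\langle w,(z-E_+)^{-1}w\rangle+\gamma^2/z$. This proves (ii).

In (iii), put $r=\langle l,e\rangle$. Then $E_+l=PE(l-re)=\gamma Pl-rw=\gamma l-rqe_+$. ∎

We shall arrange that $\gamma$ is the same at every step. Then (iii) applies to one vector $l$ for all time, and (ii) is the continued fraction of a Jacobi matrix in the variable $\omega=z+\gamma^2/z$. The main task is to find $E_0$ for which, in addition, $\gamma-E_0$ is invertible.

Fix $c\in(0,\frac12)$ and put $t_0=c+\frac12$. For small $\rho>0$ and $t$ near $t_0$, define sequences of period three on $\mathbb Z$ by

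$$\gamma=c\rho^2,\qquad \rho_0=\rho_1=\rho,\qquad\rho_2=t\rho^2,$$

$$q_k=(1-\gamma)\rho_k,\qquad a_k=\gamma+\gamma^2-(1-\gamma)\rho_k^2.$$

Let $J$ act on $\ell^2(\mathbb Z)$ by $(Ju)_k=q_{k-1}u_{k-1}+a_ku_k+q_ku_{k+1}$. Deleting the entries of size $O(\rho^2)$ leaves a direct sum of $3\times3$ blocks, so

$$\|J\|=\sqrt2\,\rho+O(\rho^2). \tag{3.3}$$

We take $\rho$ so small that $\gamma<\|J\|<1$ and all $\rho_k<1$.

Let $J_k$ be the compression of $J$ to the indices $j\ge k$, and let $M_k(\omega)$ be the $(k,k)$ entry of $(\omega-J_k)^{-1}$. By periodicity and the Schur complement formula,

$$M_{k+3}=M_k,\qquad 1/M_k=\tau_k-q_k^2M_{k+1},\qquad\text{where }\tau_k=\omega-a_k. \tag{3.4}$$

The sequence $u_k=1$, $u_{j+1}=\rho_ju_j$ is square summable, and $(1+\gamma^2-J_k)u=(1-\gamma,0,0,\dots)$. Hence

$$M_k(1+\gamma^2)=1/(1-\gamma)\quad\text{for all }k. \tag{3.5}$$

Finally, put

$$\Delta(\omega)=\tau_0\tau_1\tau_2-q_0^2\tau_2-q_1^2\tau_0-q_2^2\tau_1.$$

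**Lemma 3.3.** *For all sufficiently small $\rho$ one can choose $t=t(\rho)$, with $t(\rho)\to t_0$ as $\rho\to0$, so that the following hold.*

(i) $\Delta(2\gamma)=-2q_0q_1q_2$.

(ii) *There is a probability measure $\nu$ on $[-\|J\|,\|J\|]$ with*

$$\int\frac{d\nu(\lambda)}{z-\lambda}=M_0(z+\gamma^2/z)\qquad(z\ge1).$$

(iii) *The point $\gamma$ is not in the support of $\nu$, and*

$$\lim_{\rho\to0}\ q_2^2\int\frac{d\nu(\lambda)}{(\gamma-\lambda)^2}=(2+1/c)^{1/2}.$$

**Proof.** Put $\omega=\rho^2v$. Then

$$\rho^{-4}\Delta=-(2v-2c+1)+O(\rho^2),\qquad\rho^{-4}q_0q_1q_2=t+O(\rho^2),$$

and both left sides are polynomials in $\rho,t,v$. Equation (i) becomes $2t-(2c+1)+O(\rho^2)=0$, and the implicit function theorem provides $t(\rho)$.

For small $\rho$, the function $\rho^{-4}\Delta$ decreases strictly on $-2c\le v\le2c$. Its value at $v=-2c$ tends to $6c-1$, which is less than $2t_0$ because $c<\frac12$. Together with (i), this gives

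$$|\Delta(\omega)|<2q_0q_1q_2\qquad(-2\gamma<\omega<2\gamma). \tag{3.6}$$

Eliminating $M_1$ and $M_2$ from (3.4), we find that $M_0$ solves

$$q_2^2(\tau_0\tau_1-q_0^2)M^2-(\Delta+2q_2^2\tau_1)M+(\tau_1\tau_2-q_1^2)=0. \tag{3.7}$$

The discriminant of this equation is $\Delta^2-4(q_0q_1q_2)^2$. Its leading coefficient vanishes only at $\omega=a_0\pm q_0$. For small $\rho$ these points lie outside the domain

$$\Omega=(\mathbb C\setminus\mathbb R)\cup(-2\gamma,2\gamma).$$

We claim that for each $\omega\in\Omega$, (3.7) has one root in the open upper half-plane and one in the open lower half-plane. For real $\omega$ this follows from (3.6). For nonreal $\omega$, let $N_k$ be the $(k,k)$ entry of the resolvent of the compression of $J$ to the indices $j\le k$. Then $1/N_k=\tau_k-q_{k-1}^2N_{k-1}$, so $\tilde M_k=1/(q_{k-1}^2N_{k-1})$ also satisfies (3.4). Thus $\tilde M_0$ solves (3.7). The imaginary parts of $M_0$ and $N_{-1}$ have the sign opposite to that of $\operatorname{Im}\omega$. Hence $M_0$ and $\tilde M_0$ lie in opposite half-planes, as claimed.

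The root $\mathcal M(\omega)$ in the lower half-plane is simple, and therefore holomorphic on $\Omega$. The map $z\mapsto z+\gamma^2/z$ takes the upper half-plane into $\Omega$. So

$$m(z)=\mathcal M(z+\gamma^2/z)$$

maps the upper half-plane holomorphically into the lower one. For $|z|>\gamma$ it equals $M_0(z+\gamma^2/z)$, and so $zm(z)\to1$ at infinity.

By the Herglotz representation theorem, such a function has the form $\int(z-\lambda)^{-1}d\nu(\lambda)$ with a probability measure $\nu$ on $\mathbb R$. By Stieltjes inversion, $\nu$ vanishes on every open interval to which $m$ extends continuously with real values; see [16, Appendix B] for both facts. This applies to the real $z$ with $|z|>\|J\|$, since $|z+\gamma^2/z|>|z|$. Thus (ii) holds.

For (iii), substitute $M=\rho^{-2}Y$ in (3.7) and multiply by $-\rho^{-2}$. The result is an equation

$$\mathsf A(v)Y^2-\mathsf B(v)Y+\mathsf C(v)=0.$$

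Here $\mathsf A,\mathsf B,\mathsf C$ are real polynomials of degree at most three, which converge coefficientwise to $t_0^2$, $2v-2c+1$ and $1$ as $\rho\to0$. By (i), the discriminant has the form $(v-2c)G(v)$. The polynomial $G$ converges to $4(v+1)$, so $G(2c)\to8t_0$.

With $z=\rho^2\zeta$ we have $v-2c=(\zeta-c)^2/\zeta$. In a small disc about $\zeta=c$, the roots are therefore

$$Y_\pm(\zeta)=\frac{\mathsf B(v)\pm(\zeta-c)\sqrt{G(v)/\zeta}}{2\mathsf A(v)}.$$

They are holomorphic, real for real $\zeta$, and distinct for $\zeta\ne c$. On the upper half of the disc, $\rho^2m(\rho^2\zeta)$ coincides with one of them. Hence $\nu$ vanishes near $\gamma$. Since $dv/d\zeta=0$ at $\zeta=c$,

$$\rho^4\int\frac{d\nu(\lambda)}{(\gamma-\lambda)^2}=\rho^4|m'(\gamma)|=\frac{\sqrt{G(2c)/c}}{2\mathsf A(2c)}\longrightarrow\frac{\sqrt{2t_0/c}}{t_0^2}.$$

As $\rho^{-4}q_2^2\to t_0^2$ and $2t_0/c=2+1/c$, (iii) follows. ∎

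**Proof of Theorem 3.1.** It suffices to work in the real space $L^2(\nu)$, since this space embeds isometrically in $X$ and we can set $H_0=I$ on its complement. Let $E_0$ be multiplication by $\lambda$, let $e_0$ be the constant function 1, and put $H_0=I-E_0$ and $x_0=H_0^{-1}e_0$. Then $\delta\le\|J\|$.

We show by induction that $x_k\ne0$ and

$$m_k(z):=\langle e_k,(z-E_k)^{-1}e_k\rangle=M_k(z+\gamma^2/z)\qquad(z\ge1). \tag{3.8}$$

For $k=0$ this is Lemma 3.3(ii). Suppose it holds for $k$, and apply Lemma 3.2 to step $k$. Comparing the coefficients of $z^{-2}$ at infinity gives $a=a_k$. By (3.5), the number $1-1/m_k(1)$ equals our constant $\gamma\ne0$. Lemma 3.2(ii) and (3.4) now yield

$$q^2m_{k+1}(z)=q_k^2M_{k+1}(z+\gamma^2/z).$$

Multiplying by $z$ and letting $z\to\infty$ shows that $q=q_k$, which completes the induction. We also obtain $\|s_{k+1}\|=\rho_k\|s_k\|$. Moreover $\delta>0$, because $E_0x_0=x_1\neq0$.

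By Lemma 3.3(iii) we may define

$$l_*=q_2(\gamma-E_0)^{-1}e_0,\qquad\text{and}\quad\lim_{\rho\to0}\|l_*\|=(2+1/c)^{1/4}. \tag{3.9}$$

Put $r_{-1}=1$ and $r_k=\langle l_*,e_k\rangle$ for $k\ge0$. Lemma 3.2(iii) gives

$$(\gamma-E_k)l_*=q_{k-1}r_{k-1}e_k\qquad(k\ge0). \tag{3.10}$$

Taking the inner product of $q_ke_{k+1}=(E_k-a_k+\gamma)e_k$ with $l_*$, we get

$$q_kr_{k+1}=(2\gamma-a_k)r_k-q_{k-1}r_{k-1}.$$

The matrix $\Phi$ which advances $(r_0,r_{-1})$ by three steps of this recurrence has determinant 1 and trace $\Delta(2\gamma)/(q_0q_1q_2)=-2$. Thus $\Phi=-I+N$ with $N^2=0$, and $\Phi^j=(-1)^j(I-jN)$. The sequence $r_k$ is bounded, so $N$ annihilates $(r_0,r_{-1})$. Consequently

$$r_{k+3}=-r_k\quad(k\ge-1),\qquad r_2=-1. \tag{3.11}$$

It remains to pass from steps to errors. We have $x_k=\|s_k\|(I-E_k)^{-1}e_k$, so

$$\|x_k\|^2=\|s_k\|^2|m_k'(1)|,\qquad\langle x_k,e_k\rangle=\|s_k\|/(1-\gamma). \tag{3.12}$$

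By (3.10), $(I-E_k)l_*=(1-\gamma)l_*+q_{k-1}r_{k-1}e_k$. The inner product of this identity with $x_k$ gives

$$\langle l_*,x_k\rangle=\|s_k\|\,\frac{r_k-\rho_{k-1}r_{k-1}}{1-\gamma}. \tag{3.13}$$

Now (3.8) and (3.11)–(3.13) prove (3.1), with $l=l_*/\|l_*\|$ and $\kappa=\rho_0\rho_1\rho_2$. Since $\|x_1\|\le\|s_1\|/(1-\delta)$ and $|r_1|\le\|l_*\|$, they also give

$$\frac{|\langle l,x_2\rangle|}{\delta\|x_1\|}\ge\frac{\rho}{\|J\|}\,(1-\|J\|)\left(\frac1{\|l_*\|}-\rho\right).$$

By (3.3) and (3.9), the right side tends to $2^{-1/2}(2+1/c)^{-1/4}$ as $\rho\to0$. This number tends to $\frac12$ as $c\to\frac12$. Choosing first $c$ and then $\rho$, we obtain $\delta\le\varepsilon$ and (3.2) for $k=1$. The other cases follow from (3.1). The last assertion of the theorem holds because the iteration is homogeneous in $x_0$. ∎

**Remark 3.4.** By (3.12), the exact step length in this example is always $1/(1-\gamma)$, and

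$$\langle g_{k+1},s_k\rangle=\gamma\langle g_k,s_k\rangle,\qquad f(x_{k+1})-f(x_k)=\tfrac12(1+\gamma)\langle g_k,s_k\rangle.$$

The unit steps thus satisfy the strong Wolfe conditions for all constants $c_1\le\frac12$ and $c_2\ge\gamma$. Since $\gamma$ is arbitrarily small, a standard line search that tries the unit step first does not restore (1.2).

**Remark 3.5.** For unit steps on quadratics and small $\delta$, the best constant $C$ in $Q_w\le C\delta$ lies in $[\frac12,1]$. We have not determined it, and we have not treated the DFP update with unit steps.

## 4. Weak rate of convergence with exact line searches

For $0<\mu\le1\le L$, put

$$\Theta(\mu,L)=\max\{|p_1|\operatorname{dist}(p,\mathbb R\,Tp):p\in\mathbb R^3,\ \|p\|=1\},\qquad T=\operatorname{diag}(1,\mu,L). \tag{4.1}$$

Clearly $\Theta(\mu,L)>0$ unless $\mu=L=1$.

**Lemma 4.1.** (i) *Let $T$ be a self-adjoint operator on any Hilbert space with $\mu I\le T\le LI$. If $Tr=r$ and $\|r\|\le1=\|p\|$, then $|\langle r,p\rangle|\operatorname{dist}(p,\mathbb R\,Tp)\le\Theta(\mu,L)$.*

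(ii) *For $0\le\delta<1$ we have $\Theta(1-\delta,1+\delta)=\delta/2$.*

**Proof.** (i) We may take $\|r\|=1$. The squared distance equals $1-\langle p,Tp\rangle^2/\|Tp\|^2$. The spectral measure of $p$ is the sum of a mass $\langle r,p\rangle^2$ at 1 and a measure on $[\mu,L]$. Replace the latter by the measure on $\{\mu,L\}$ with the same mass and first moment. The second moment does not decrease, so neither does the distance. The new measure belongs to a competitor in (4.1).

(ii) We have $\operatorname{dist}(p,\mathbb R\,Tp)\le\|p-Tp\|=\delta(1-p_1^2)^{1/2}$, so $\Theta\le\delta/2$. Equality holds for $(p_1^2,p_2^2,p_3^2)=(\frac12,\frac{1+\delta}4,\frac{1-\delta}4)$, because then $p-Tp\perp Tp$. ∎

**Theorem 4.2.** *Let $f$ be differentiable, have a Lipschitz Hessian near 0, and satisfy (2.2). Let $H_0$ be positive definite with essential spectrum in $[\mu,L]$, where $0<\mu\le1\le L$. Suppose that BFGS with exact line searches does not terminate and that $\sum\|x_k\|<\infty$. Then*

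$$Q_w\le\Theta(\mu,L).$$

*In particular, $Q_w\le\delta/2$ if $I-H_0$ has essential norm at most $\delta<1$.*

**Proof.** The sequence $\eta_k=\|x_k\|+\|x_{k+1}\|$ is summable. For large $k$ we have $g_k=x_k+O(\|x_k\|^2)$ and $y_k=s_k+O(\eta_k\|s_k\|)$. Hence $V_k=P_k+O(\eta_k)$, and (2.1) gives

$$\|H_{k+1}\|\le\max(1,\|H_k\|)(1+O(\eta_k)).$$

The inverses $B_k=H_k^{-1}$ obey

$$B_{k+1}=\left(B_k-\frac{B_ks_k\otimes B_ks_k}{\langle s_k,B_ks_k\rangle}\right)+\frac{y_k\otimes y_k}{\langle s_k,y_k\rangle}.$$

The bracket lies between 0 and $B_k$ and annihilates $e_k$. The last term is $e_k\otimes e_k+O(\eta_k)$. So $\|B_{k+1}\|\le\max(1,\|B_k\|)+O(\eta_k)$. Thus $H_k$ and $H_k^{-1}$ are bounded, and

$$E_{k+1}=P_kE_kP_k+O(\eta_k). \tag{4.2}$$

It follows that $\langle g_k,e_k\rangle/\|g_k\|$ is bounded away from zero. Moreover $P_kx_{k+1}=P_kx_k$ and $\langle x_{k+1},e_k\rangle=O(\|x_{k+1}\|^2)$. Hence $\|x_{k+1}\|\le\kappa\|x_k\|$ for some $\kappa<1$ and all large $k$.

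Since $g_{k+1}\perp s_k$ and $V_k^*H_kg_k=0$, we have

$$H_{k+1}g_{k+1}=V_k^*H_ky_k. \tag{4.3}$$

Put $a_k=\langle e_k,E_ke_k\rangle$ and $b_k=\|H_{k+1}g_{k+1}\|/\|s_k\|$. Dividing (4.3) by $\|s_k\|$ gives

$$P_kE_ke_k=E_ke_k-a_ke_k=b_ke_{k+1}+O(\eta_k). \tag{4.4}$$

By the bounds above, $b_k$ lies between two positive constant multiples of $\|x_{k+1}\|/\|x_k\|$.

Fix a unit vector $l$, and put $r_k=\langle l,e_k\rangle$ and $v_k=E_kl+b_{k-1}r_{k-1}e_k$. From (4.2) and (4.4) we get $v_{k+1}=P_kv_k+O(\eta_k)$. By Lemma 2.1, $\langle v_k,e_k\rangle\to0$, that is,

$$b_{k-1}r_{k-1}+a_kr_k+b_kr_{k+1}\to0. \tag{4.5}$$

Let $\vartheta=\limsup|\langle l,x_{k+1}\rangle|/\|x_k\|$, and assume $\vartheta>0$. From now on $k$ runs through a subsequence which realizes $\vartheta$. By a diagonal argument we may also assume that

$$a_{k+j}\to\bar a_j,\quad b_{k+j}\to\bar b_j,\quad r_{k+j}\to\bar r_j\quad(j\in\mathbb Z),\qquad\frac{\|s_{k+j}\|}{\|x_k\|}\to\xi_j\quad(j\ge0).$$

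Let $\Lambda$ be the largest interval of integers containing 0 such that $\bar b_j>0$ whenever $j,j+1\in\Lambda$. Let $S$ be the Jacobi matrix on $\ell^2(\Lambda)$ with diagonal $\bar a_j$ and off-diagonal $\bar b_j$.

For $i<j$ in $\Lambda$ we claim that

$$E_{k+j}e_{k+i}\to0,\qquad\langle e_{k+i},e_{k+j}\rangle\to0. \tag{4.6}$$

Indeed, $E_{k+j}P_{k+j}e_{k+i}\to0$ holds trivially for $j=i$, and it follows from (4.6) for $j>i$. By (4.2), (4.4) and $\bar b_j>0$, it implies (4.6) for $j+1\in\Lambda$. This proves the claim by induction.

Bessel's inequality now shows that $\bar r=(\bar r_j)_{j\in\Lambda}$ has norm at most 1. The coefficients $\bar b_j$ joining $\Lambda$ to its complement vanish, so (4.5) gives $S\bar r=0$. Also

$$\langle e_{k+j},E_{k+i}e_{k+j'}\rangle\to S_{jj'}\qquad(i\le j\le j'\text{ in }\Lambda). \tag{4.7}$$

To see this, use (4.2) and (4.6) to replace $E_{k+i}$ by $E_{k+j}$, and then apply (4.4).

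Next we bound $S$. Let $u\in\ell^2(\Lambda)$ have finite support with least index $i$, and put $u^{(k)}=\sum_ju_je_{k+j}$. Fix $N$ and write $R_n=P_N\cdots P_{n-1}$ for $n\ge N$. By (4.2),

$$\|E_n-R_n^*E_NR_n\|\le C\sum_{j\ge N}\eta_j.$$

Lemma 2.1, applied to $R_n^*v$ for each $v\in X$, shows that $R_ne_n\to0$ weakly. By (4.6), $R_{k+i}e_{k+j}-R_{k+j}e_{k+j}\to0$ for $j\geq i$ in $\Lambda$. Hence $R_{k+i}u^{(k)}\to0$ weakly.

Since $H_N-H_0$ has finite rank, $E_N$ is the sum of a compact operator and an operator between $(1-L)I$ and $(1-\mu)I$. The compact operator maps $R_{k+i}u^{(k)}$ to a null sequence. We now use (4.7), $\|R_n\|\le1$ and $1-L\le0\le1-\mu$. Letting first $k\to\infty$ and then $N\to\infty$, we obtain

$$(1-L)\|u\|^2\le\langle u,Su\rangle\le(1-\mu)\|u\|^2.$$

Thus $T=I-S$ satisfies $\mu I\le T\le LI$ and $T\bar r=\bar r$.

Finally,

$$\frac{x_k}{\|x_k\|}=\sum_{j\ge0}\frac{\|s_{k+j}\|}{\|x_k\|}\,e_{k+j},$$

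and omitting the term $j=0$ gives $x_{k+1}/\|x_k\|$. The coefficients are at most $2\kappa^j$, so we may pass to the limit termwise. If $\Lambda$ has a largest element $i$, then $\bar b_i=0$ implies $\xi_j=0$ for $j>i$. We regard $\xi$ as an element of $\ell^2(\Lambda)$ that vanishes at negative indices, and let $\xi'$ be $\xi$ with $\xi_0$ replaced by 0. Then

$$\|\xi\|=1,\qquad\vartheta=|\langle\bar r,\xi'\rangle|,\qquad\langle\xi',T\xi\rangle=0.$$

The last equation follows from (4.6), (4.7) and $\langle g_{k+1},H_kg_k\rangle=0$. For $p=\xi'/\|\xi'\|$ and every real $\alpha$ we get

$$\|\xi'\|=\langle p,\xi\rangle=\langle p-\alpha Tp,\xi\rangle\le\|p-\alpha Tp\|.$$

Therefore $\vartheta\le|\langle\bar r,p\rangle|\operatorname{dist}(p,\mathbb R\,Tp)$, and Lemma 4.1 completes the proof. ∎

This bound is attained by functions arbitrarily close to a quadratic.

**Theorem 4.3.** *Let $X$ be separable and infinite-dimensional. Let $0<\mu\le1\le L$, $\mu<L$ and $0<\varepsilon<1$. There exist*

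- *a function $f\in C^\infty(X)$ satisfying (2.2), with $\|\nabla^2f(x)-I\|\le\varepsilon$ for all $x$,*
- *a self-adjoint $H_0$ with spectrum in $\{\mu,1,L\}$, and a point $x_0$ with $\|x_0\|\le\varepsilon$,*

*such that BFGS with exact line searches does not terminate, $\sum\|x_k\|<\infty$, and $Q_w=\Theta(\mu,L)>0$.*

**Proof.** We begin with a finite model. Let $T$ and a maximizer $p$ be as in (4.1). Restrict $T$ to $W=\operatorname{span}\{p,Tp,T^2p\}$, which has dimension $n\in\{2,3\}$. Let $r\in W$ be the normalized projection of $p$ onto $\ker(T-I)$, so that $\langle r,p\rangle\ge|p_1|$.

Orthonormalizing $p,Tp,\dots$ gives a basis $v_1=p,\dots,v_n$ in which $T$ is tridiagonal with nonzero off-diagonal entries. Put $h=T^{-1}v_n/\|T^{-1}v_n\|$. Then $\operatorname{span}\{Th,\dots,T^ih\}=\operatorname{span}\{v_n,\dots,v_{n-i+1}\}$, and $h$ is cyclic.

Apply Lemma 2.2 with initial operator $T$ and initial gradient $h$. The gradients $h^{(i)}$ are the projections of $h$ onto $\operatorname{span}\{v_1,\dots,v_{n-i}\}$. The vector $h^{(n-2)}\ne0$ lies in the plane spanned by $p$ and $Tp$. It is orthogonal to $Tp$, because $\langle Th,p\rangle=0$. Since $h^{(n-1)}=\langle h^{(n-2)},p\rangle p$, we conclude that

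$$|\langle r,h^{(n-1)}\rangle|=\langle r,p\rangle\operatorname{dist}(p,\mathbb R\,Tp)\,\|h^{(n-2)}\|\ge\Theta\,\|h^{(n-2)}\|. \tag{4.8}$$

We now repeat this model infinitely often, with nearly the same vector in the role of $r$. Write $X$ as an orthogonal sum

$$X=\mathbb Rd_1\oplus\mathbb Rl_1\oplus Y_1\oplus Y_2\oplus\cdots,$$

with unit vectors $d_1,l_1$ and copies $Y_j$ of $W\ominus\mathbb Rr$. Let $H_0$ fix $d_1$ and $l_1$ and act as $T$ on each $Y_j$. Put $\lambda_1=\varepsilon/2$, $g_0=\lambda_1d_1$ and $k_j=(j-1)(n+1)$. We construct gradients and steps so that the following holds at the index $k_j$:

> The gradient is $\lambda_jd_j$ with $\lambda_j>0$. The vectors $d_j,l_j$ are orthonormal eigenvectors of $H_{k_j}$, the second with eigenvalue 1. For every $i\ge j$, they are orthogonal to $Y_i$, and $H_{k_j}=H_0$ on $Y_i$.

Suppose this holds for $j$. Identify $W_j=\mathbb Rl_j\oplus Y_j$ with $W$, so that $l_j$ corresponds to $r$ and $H_{k_j}$ acts as $T$. Let $h_j$ correspond to $h$. For a small $t_j>0$ prescribe

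$$s_{k_j}=-\lambda_jd_j,\qquad g_{k_j+1}=t_j\lambda_jh_j.$$

This step has the BFGS direction and is orthogonal to the new gradient. The update (2.1) changes the operator only on the invariant subspace $U_j=W_j\oplus\mathbb Rd_j$. For $v\in W_j$ and real $\tau$, the new operator is

$$H^+(v+\tau d_j)=T(v+t_j\tau h_j)+\bigl(\tau+t_j\langle h_j,T(v+t_j\tau h_j)\rangle\bigr)d_j. \tag{4.9}$$

The vector $h_j$ is cyclic for $H^+$ on $U_j$. Otherwise some eigenvector $v+\tau d_j$, with eigenvalue $\beta$, would be orthogonal to $h_j$. Then (4.9) gives $T(v+t_j\tau h_j)=\beta v$ and $\tau=\beta\tau$. If $\tau=0$, then $v$ is an eigenvector of $T$ orthogonal to $h_j$. If $\tau\neq0$, then $\beta=1$, and the inner product of the first equation with $l_j$ gives $\langle h_j,l_j\rangle=0$. Both cases contradict the cyclicity of $h$ for $T$.

For the next $n$ steps, take the steps and gradients of Lemma 2.2 with initial operator $H^+$ and initial gradient $t_j\lambda_jh_j$. These satisfy $y_k=s_k$. They end with a nonzero gradient $\lambda_{j+1}d_{j+1}$ that spans $U_j\ominus K_n$. The resulting operator is the identity on $K_n$, has $d_{j+1}$ as an eigenvector, and is unchanged on $U_j^\perp$.

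As $t_j\to0$, the operator (4.9) tends to $T\oplus1$. Hence the projections onto $K_1,\dots,K_n$ tend to those of the model, where $K_n=W_j$. For small $t_j$ we may therefore define $l_{j+1}$ as the normalized projection of $l_j$ onto $K_n$, and the induction hypothesis holds for $j+1$. Fix $\eta\in(0,\frac1{10}]$. By (4.8), we can take $t_j\le\eta\lambda_j^{\,j}$ so small that

$$\|l_{j+1}-l_j\|\le2^{-j},\qquad|\langle l_j,g_{k+1}\rangle|\ge(\Theta-1/j)\|g_k\|\quad\text{for }k=k_j+n-1. \tag{4.10}$$

The gradient norms do not increase, so $\lambda_{j+1}\le t_j\lambda_j\le\lambda_j/10$.

It remains to construct $f$. Put $z_j=\sum_{i\ge j}t_i\lambda_ih_i$, so that $\|z_j\|\le2t_j\lambda_j$. With $k_0=-1$, define

$$x_k=g_k+z_j\qquad(k_{j-1}<k\le k_j).$$

Then $x_{k+1}-x_k=s_k$ for every $k$, $\|x_0\|\le\varepsilon$, and $\sum\|x_k\|<\infty$. For $k_{j-1}<k\le k_j$ we have $\|g_k\|\ge\lambda_j$, and also $\|g_k\|\le\lambda_{j-1}/10$ if $j\ge2$. Hence, with $\lambda_0=\infty$,

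$$\|x_k-g_k\|\le2t_j\|g_k\|,\qquad\lambda_j/2<\|x_k\|<\lambda_{j-1}/4. \tag{4.11}$$

Choose a smooth function $\chi$ with $\chi=0$ on $(-\infty,\frac1{16}]$ and $\chi=1$ on $[\frac14,\infty)$, and set

$$f(x)=\tfrac12\|x\|^2-\sum_{j\ge1}t_j\lambda_j\,\chi(\|x\|^2/\lambda_j^2)\,\langle h_j,x\rangle.$$

For $i\ge1$, the $i$-th derivative of the $j$-th term is bounded on $X$ by $C_it_j\lambda_j^{2-i}\le C_i\eta\lambda_j^{j+2-i}$, where $C_i$ depends only on $\chi$ and $i$. These bounds are summable in $j$, so $f\in C^\infty(X)$. Each term vanishes near 0, so (2.2) holds. Moreover $\|\nabla^2f-I\|\le2C_2\eta\le\varepsilon$ if $\eta$ was chosen small enough.

On the shell in (4.11) we have $\nabla f(x)=x-z_j$. Thus $\nabla f(x_k)=g_k$, and the $x_k$ are the BFGS iterates with exact line searches for the strongly convex function $f$. By (4.10), the $l_j$ converge to a unit vector. Testing with this vector and using (4.10) and (4.11) gives $Q_w\ge\Theta$. Theorem 4.2 gives equality. ∎

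The convex Broyden class is obtained by subtracting from (2.1) the operator

$$\theta_k\,\frac{V_k^*H_ky_k\otimes V_k^*H_ky_k}{\langle y_k,H_ky_k\rangle},\qquad0\le\theta_k\le1.$$

All these updates preserve positive definiteness, and $\theta_k=1$ is the DFP update.

**Corollary 4.4.** *Theorems 4.2 and 4.3 hold for every method of the convex Broyden class with exact line searches.*

**Proof.** This follows from Dixon's theorem [4] that all these methods generate the same iterates. We check it in Hilbert space. Let $\tilde H_k$ be the operators of such a method, and suppose that $\tilde H_k-H_k$ is a multiple of $H_kg_k\otimes H_kg_k$. Then the search directions agree, and $V_k^*\tilde H_k=V_k^*H_k$. By (4.3), the supposition holds for $k+1$. ∎

## 5. Applications

Suppose that $X$ is compactly embedded in a space $Z$, as $H_0^1$ is in $L^2$ on a bounded domain. Then (1.2) implies $\|x_{k+1}\|_Z=o(\|x_k\|_X)$, so Broyden's method satisfies a superlinear estimate between the two norms. For BFGS, no choice of the weaker norm achieves this.

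**Corollary 5.1.** *Let $x_k$ be the iterates of Theorem 3.1 or Theorem 4.3. For every injective bounded linear operator $K$ from $X$ into a normed space,*

$$\limsup_{k\to\infty}\|Kx_{k+1}\|/\|x_k\|>0.$$

**Proof.** The sequence $x_{k+1}/\|x_k\|$ is bounded and not weakly null. It therefore has a weak cluster point $u\ne0$, and the upper limit is at least $\|Ku\|$. ∎

In $\mathbb R^N$ both methods converge superlinearly. The difference between them then appears as a dependence on the dimension.

**Theorem 5.2.** *Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^N$, let $H_0$ be symmetric with $\|I-H_0\|\le\delta<\frac12$, and let $\|l\|\le1$. For an iteration with unit steps put*

$$\Sigma=\sum_{k:\,x_k\ne0}\frac{\langle l,x_{k+1}\rangle^2}{\|x_k\|^2}.$$

(i) *Broyden's method for $\nabla f(x)=0$ with $B_0=H_0^{-1}$ satisfies $\Sigma\le\delta^2/(1-2\delta)^2$.*

(ii) *The BFGS method satisfies $\Sigma\le9N\delta^2$.*

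(iii) *Let $\varepsilon$ and $\delta$ be as in Theorem 3.1. For every $N$ there are such data $H_0,l$ and a point $x_0$ for which BFGS has $\Sigma\ge\lfloor N/3\rfloor(\frac12-\varepsilon)^2\delta^2$.*

**Proof.** Parts (i) and (ii) are the estimates of [14] and [2], which we include for comparison. For Broyden's method, $D_k=B_k-I$ satisfies $D_{k+1}=D_kP_k$ and $x_{k+1}=-D_ks_k$. With $\delta'=\delta/(1-\delta)$ we have $\|D_k\|\le\delta'$ and $\|x_k\|\ge(1-\delta')\|s_k\|$. Lemma 2.1 with $v_k=D_k^*l$ gives (i).

For BFGS, (2.3) implies $\|E_ke_k\|^2\le\|E_k\|_F^2-\|E_{k+1}\|_F^2$ in the Frobenius norm. Hence $\sum\|E_ke_k\|^2\le N\delta^2$. Since $H_kx_{k+1}=-E_ks_k$, we have $\|x_{k+1}\|\le3\|E_ke_k\|\,\|x_k\|$, and (ii) follows.

For (iii), take the data of Theorem 3.1 and put $X_j=\operatorname{span}\{x_0,\dots,E_0^{j-1}x_0\}$. By (2.3),

$$x_{k+1}=P_{k-1}\cdots P_0E_0P_0\cdots P_{k-1}x_k.$$

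By induction $x_k\in X_{k+1}$, and $E_0$ is applied here to a vector in $X_{k+1}$. Replacing $E_0$ by its compression to $X_N$ therefore leaves $x_0,\dots,x_{N-1}$ unchanged. Project $l$ onto $X_N$ and embed $X_N$ in $\mathbb R^N$. Inequality (3.2) remains valid for the $\lfloor N/3\rfloor$ indices $k=1,4,\dots$ with $k\le N-2$. ∎

Thus, even for one fixed linear functional, the factor $N$ in the Frobenius norm analysis of BFGS cannot be removed.
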